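# Distributed Estimation with Dependent Sensors: Zero Leakage to Eavesdroppers at the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed estimation over public links when the observations are sensitive, i.i.d. in time, and possibly dependent across sensors. The sensors share no secret key, and a passive eavesdropper records every link. An algorithm is constructed whose transcript has the same distribution for every law of the observations. The transcript is exactly independent of each observation, so the Fisher information leakage is zero. It is even independent of the observations at any set of instants whose count up to time $k$ obeys a prescribed $o(k)$ bound.

Accuracy is determined by the finest partition of the sensors into mutually independent groups, called dependence classes. In a regular parametric model, every sensor whose class is observable converges almost surely and asymptotically attains the Cramér–Rao bound for the pooled data of its class. Any data rate that increases to infinity suffices. For linear Gaussian models with known covariance, 1 bit per link and time step suffices. Conversely, no algorithm whose transcript is independent of each instant's observations gives a sensor more Fisher information than its class has, and the $o(k)$ bound cannot in general be made linear. Thus, unless the network splits into independent parts, privacy against the eavesdropper has no asymptotic cost in accuracy, however weak the dependence. Sensors in the same class are not protected from one another.

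## I. Introduction

In power grids, environmental monitoring and multi-center clinical studies, a parameter often cannot be identified at any single site. The sites must communicate, and their messages may expose the measurements to anyone who listens. This paper asks how much accuracy must be given up to prevent that exposure completely.

Encryption methods [1] rest on computational assumptions or on keys distributed beforehand. Stochastic obfuscation [2] needs neither, but it degrades the estimates. For the linear model of [3], Ke, Wang and Zhang [4] give a 1-bit algorithm with dynamically enhanced privacy. For $\nu\in(\frac12,1)$ and $\chi\in[1,2\nu)$, the Fisher information of its transcript about an observation at time $k$ is $O(k^{-\chi})$, and its estimation error is $O(k^{-(\nu-\chi/2)})$. The guaranteed rate disappears as $\chi$ approaches 2. A privacy-preserving Cramér–Rao bound for estimators that see only the released data is given in [5], and [6] determines the cost of differential privacy for two servers with correlated data. Without privacy, the Cramér–Rao bound can be attained under one-bit communication [7].

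The observations in [4] are independent across sensors. Real sensors often share disturbances, and dependence is known to allow secret key agreement by public discussion [8], [9]. For a known finite-alphabet law, the key rate is positive exactly when the terminals cannot be split into two independent groups [10]. Secure function computation is treated in [11], and key agreement under an unknown law in [12]. These results conceal a key or a function value asymptotically. They do not require the discussion to conceal the observations or their law.

Encrypting with a distilled key also does not settle the question of accuracy. The key rate vanishes as the dependence weakens, whereas estimating a correlation with mean square error $O(1/k)$ already takes order $k$ bits [13].

Three questions arise. Can the leakage be exactly zero when the law of the data is unknown and no key is available? What is then the best accuracy? How many observations can be protected jointly?

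This paper answers them with two constructions. The first is a *hidden channel*. It is built from dithered binary quantizers whose public outputs are fair coins under every law, although the channel's bias is proportional to a joint cumulant of the observations. The second is a system of *public lists*. Each sensor announces a short list containing its quantized data, in such a way that all lists together reveal nothing about the law or about any small set of instants. Only the positions in the lists have to pass through the hidden channel.

Several ingredients have precedents. Masking a codeword with observed bits is due to Maurer [8], coset coding to Ozarow and Wyner [14], and extracting cumulants by character sums to Good [15]. Publishing a list and encrypting the position appears in [16]. The extreme-point argument for releases that are independent of every sample is used in [17], for one data holder with a known law.

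The contributions are the following, all for observations that are i.i.d. in time.

1. One algorithm, designed without knowledge of the law, has exactly zero leakage under every law (Theorem 1). This holds over the infinite horizon and is unaffected by decoding errors.
2. Any dependence can be exploited, including dependence that is invisible to every pair of sensors (Theorem 2).
3. A sensor in an observable class asymptotically matches weighted least squares on the class's pooled data in the linear model, with 1-bit messages (Theorem 3). In regular models it attains the class's Cramér–Rao bound, with a data rate that may grow arbitrarily slowly (Theorem 4).
4. This accuracy is optimal among perfectly private algorithms (Theorem 5). Any prescribed sublinear number of instants can be protected jointly, while for every positive fraction there is a dependent model in which this is impossible (Theorem 6).

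The adversary is a passive observer of all links with unlimited computing power. The guarantee is not differential privacy. Unlike the bound proved in [4], it does not cover an adversary who knows all the other observations. The accuracy results are asymptotic, and computational efficiency is not claimed.

Section II states the problem and Section III gives the algorithm. Sections IV and V treat privacy and convergence, Section VI proves the converse results, and Sections VII and VIII contain examples and conclusions. Auxiliary lemmas are in the Appendix.

### Notation

$\mathbb F_2$ is the binary field, and $\binom{L}{\le\mu}=\sum_{s\le\mu}\binom Ls$. The joint cumulant of random variables $\xi_j$, $j\in T$, is $\kappa(\xi_j:j\in T)$. A set of sensors used as a subscript denotes stacking, as in $y_{B,k}=\operatorname{col}\{y_{j,k}:j\in B\}$. For a set $A$ of instants, $y[A]$ denotes the observations of all sensors at those instants.

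## II. Preliminaries and problem formulation

### A. Communication graphs

The sensors are $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. At time $k$, each edge of an undirected graph $G_k$ carries $\psi_k$ bits in each direction.

**Assumption 1.** $\{G_k\}$ is an irreducible Markov chain on finitely many graphs whose union is connected. It is independent of the observations, and its law does not depend on theirs. Each sensor knows the time, its active links, and a common spanning tree of the union.

The *transcript* $S_k$ consists of the graphs and all transmitted bits up to time $k$, and $S=(S_k)_{k\ge1}$. Sensor $j$ has private randomness $\omega_j$. The $\omega_j$ have fixed laws and are independent of each other, of the graphs and of the observations. An *algorithm* is any public rule under which every bit sent by sensor $j$ is a measurable function of $\omega_j$, its observations so far, and the preceding transcript. The estimate $\hat\theta_{j,k}$ is a function of the same information and is not transmitted.

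### B. Observation model

Sensor $j$ observes $y_{j,k}\in\mathbb R^{d_j}$. Write $y_k=y_{\mathcal V,k}$.

**Assumption 2.** The vectors $y_1,y_2,\dots$ are i.i.d. with an unknown law $P$.

If two partitions of $\mathcal V$ each split $y_k$ into mutually independent parts, so does their common refinement. Hence there is a finest such partition.

**Definition 1.** The blocks of this partition are the *dependence classes* of $P$. The class containing sensor $i$ is $B_i(P)$.

The parameter $\theta\in\mathbb R^n$ enters through one of two models.

**Assumption 3 (linear model).** $\mathbb Ey_{j,k}=\bar H_j\theta$ with known $\bar H_j$, and $\mathbb E\|y_k\|^2<\infty$.

**Assumption 4 (regular model).** $P=P_\theta$, where $\theta$ lies in a known compact convex set $\Theta$. On a neighborhood of $\Theta$, the laws $P_\theta$ are mutually absolutely continuous, and their densities are such that $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$.

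Under Assumption 4, let $g_\theta$ be the score, and set
$$g_{\theta,B}(y_{B,k})=\mathbb E_\theta[g_\theta(y_k)\mid y_{B,k}],\qquad \mathcal I_B(\theta)=\mathbb E_\theta\, g_{\theta,B}g_{\theta,B}^\top .$$
A set $B$ is *observable* if the law of $y_{B,k}$ determines $\theta\in\Theta$ and $\mathcal I_B>0$ on $\Theta$. Under Assumption 3, observable means that $\bar H_B^\top\bar H_B$ is invertible.

### C. Perfect privacy

Fix a nondecreasing sequence $m=\{m_k\}$ of positive integers. A set $A$ of instants is *$m$-sparse* if $|A\cap[1,k]|\le m_k$ for all $k$.

**Definition 2.** An algorithm is *$m$-perfectly private* on a family of laws if

- i) $S$ has the same distribution under every law in the family;
- ii) under each of these laws, $S$ is independent of $y[A]$ for every $m$-sparse $A$.

**Remark 1.** Single instants are sparse. Hence the conditional law of $S$ given $y_{i,k}$ does not depend on $y_{i,k}$, and the privacy metric $\mathbb E\mathcal I_S(y_{i,k})$ of [4] is zero for all $i$ and $k$. It remains zero conditionally on $y[A]$ whenever $k\notin A$ and $A\cup\{k\}$ is sparse. By i), the transcript also carries no information about $\theta$.

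### D. Problem of interest

The goal is to find the best asymptotic accuracy of a perfectly private algorithm, to attain it at a low data rate, and to determine how fast $m_k$ may grow.

## III. Privacy-preserving algorithm design

For each $j$, enumerate the indicators of the orthants $\{y\in\mathbb R^{d_j}:y\le a\}$ with rational $a$. The *level-$q$ quantization* of $y_{j,k}$ is the vector of values of the first $q$ indicators.

For integers $L,\mu,q$, to be chosen in Section III-C, set
$$
\begin{aligned}
D&=(L+1)^{2^{Nq}}\,2^{Nq\mu}\tbinom{L}{\le\mu},& h_0&=\big\lceil\sqrt L+\log_2(D+1)\big\rceil,\\
h&=N(h_0+1),& R&=8Nq^2h,\qquad L'=2^NNqR .
\end{aligned}\tag{1}
$$

### A. The hidden channel

A *probe* $(T,i,f)$ consists of a set $T$ of at least two sensors, a receiver $i\in T$, and a rational orthant indicator $f_j$ for each $j\in T$. Fix an enumeration of the countably many probes.

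Put $T'=T\setminus\{i\}$ and $U=\{-1,1\}^{T'}$. A *group* is a set of $|U|$ instants labeled by $u\in U$. Define $\chi_j(u)=u_j$ for $j\in T'$, and $\chi_i(u)=\prod_{j\in T'}u_j$. From a group, each sensor $j\in T$ computes
$$
x_j=\frac1{|U|}\sum_{u\in U}\chi_j(u)f_j(y_{j,u}),\qquad b_j=\operatorname{sgn}(x_j+\zeta_j),\tag{2}
$$
where $\zeta_j$ is a fresh dither, uniform on $[-1,1]$. By Lemma A.1, the signs $b_j$, $j\in T'$, are independent and fair under every $P$, while
$$
\beta:=\mathbb E\prod_{j\in T}b_j=|U|^{1-|T|}\,\kappa\big(f_j(y_{j,1}):j\in T\big).\tag{3}
$$

When $R\le L$, Lemma A.2 provides public matrices $\Phi_j,\Psi_j\in\mathbb F_2^{R\times h}$, $j\in\mathcal V$, with two properties.

- (C1) Any set of at most $\mu$ rows of one $\Psi_j$ is linearly independent.
- (C2) If the vectors $w_j,r_j\in\mathbb F_2^h$ are not all zero, then $c=\sum_j(\Phi_jw_j+\Psi_jr_j)$ satisfies $\big|R^{-1}\sum_{v=1}^R(-1)^{c_v}\big|\le1/q$.

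One *use* of the probe takes $R$ fresh disjoint groups, which give signs $b_{j,v}$. Each sender $j\in T'$ has a message $w_j\in\mathbb F_2^h$. It draws a fresh uniform pad $r_j\in\mathbb F_2^h$ and broadcasts
$$
s_{j,v}=(-1)^{(\Phi_jw_j+\Psi_jr_j)_v}\,b_{j,v},\qquad v=1,\dots,R.\tag{4}
$$
For each candidate $(w'_j,r'_j)_{j\in T'}$, with codeword $c'=\sum_{j\in T'}(\Phi_jw_j'+\Psi_jr_j')$, the receiver computes
$$
\Gamma=\frac1R\sum_{v=1}^R(-1)^{c'_v}\,b_{i,v}\prod_{j\in T'}s_{j,v}.\tag{5}
$$
It accepts a candidate if that candidate is the only one with $|\Gamma|\ge2/q$.

### B. The public lists

Fix a set of at most $L$ instants. Let $X_j$ be the array of sensor $j$'s level-$q$ quantizations at these instants. Then $X=(X_1,\dots,X_N)$ has one row of $Nq$ bits per instant, and its *type* is the empirical distribution of its rows. A *test* is an event
$$E=\{\operatorname{type}(X)=\tau,\ X[A]=\xi\},\qquad |A|\le\mu .$$
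There are at most $D$ tests.

The sensors broadcast labels $\lambda_1,\dots,\lambda_N$ in turn. The rules for drawing them are defined in a reference experiment $\mathbb P_0$ in which $X$ is uniformly distributed. Given a history $\lambda_{<j}$ of positive $\mathbb P_0$-probability, set
$$\pi(x)=\mathbb P_0(X_j=x\mid\lambda_{<j}),\qquad \phi_E(x)=\mathbb P_0(E\mid X_j=x,\lambda_{<j}).$$
Lemma A.4 gives a convex decomposition $\pi=\sum_\lambda a_\lambda\pi_\lambda$ into at most $2^{qL}$ probability vectors such that
$$
|\operatorname{supp}\pi_\lambda|\le D+1,\qquad \sum_x\pi_\lambda(x)\phi_E(x)=\sum_x\pi(x)\phi_E(x)\quad\text{for every test }E.\tag{6}
$$
One such decomposition is fixed publicly for each history. Sensor $j$ broadcasts $\lambda_j=\lambda$ with probability $a_\lambda\pi_\lambda(X_j)/\pi(X_j)$. Its array then lies in the public *list* $\operatorname{supp}\pi_{\lambda_j}$, and its position there fits in $h_0$ bits.

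Every array has positive reference probability, so these rules are defined for all data. They do not involve $P$.

### C. The algorithm

Suppose $m_k=o(k)$. The algorithm has two modes. In *mean mode*, $\psi_k=1$. In *list mode*, $\psi_k$ is any nondecreasing unbounded sequence of positive integers.

Set $k_0=1$ and
$$
L_\ell=\Big\lceil\sqrt{k_{\ell-1}\,m_{2k_{\ell-1}}}\Big\rceil,\qquad k_\ell=k_{\ell-1}+L_\ell,\qquad \mu_\ell=m_{k_\ell}.\tag{7}
$$
Epoch $\ell$ is the interval $(k_{\ell-1},k_\ell]$, and it uses (1) with $L=L_\ell$ and $\mu=\mu_\ell$. Its level $q_\ell$ is the largest $q\in\{2,\dots,\ell\}$ such that $L'\le L/q$ and, in list mode, $q^2\le\psi_{k_\ell}$. The first $L'$ instants of the epoch are *channel instants*, and the others are *data instants*. The epoch is idle, and its instants are unused, if no such $q$ exists or if the tag below needs more than $h_0$ bits.

> **Algorithm 1.** For each non-idle epoch $\ell$:
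>
> **Tags.** In mean mode, sensor $j$'s tag is the mean of its observations over all data instants up to $k_\ell$, with each coordinate clipped to $[-k_\ell,k_\ell]$ and rounded to a multiple of $1/k_\ell$. In list mode, the sensors broadcast the labels of Section III-B for the epoch's data instants, and sensor $j$'s tag is the position of $X_j$ in its list.
>
> **Hidden exchange.** Each sensor starts an $h$-bit table with one flag and one tag slot per sensor, filled only with its own tag. Repeat the following $N-1$ times. Use each of the first $q_\ell$ probes once, on fresh channel instants, with the senders' current tables as messages. The receiver fills its empty slots from the tables it accepts.
>
> **Estimate update.** At time $k$, sensor $i$ takes the last epoch $\ell$ with $k_{\ell+1}\le k$. Let $B$ be the set of filled slots in its table for that epoch.
>
> - In mean mode, let $\bar y_B$ be the stacked tags and $W_B>0$ a preassigned weight. Set
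> $$\hat\theta_{i,k}=(\bar H_B^\top W_B\bar H_B)^{-1}\bar H_B^\top W_B\,\bar y_B.\tag{8}$$
> - In list mode, read the arrays $X_j$, $j\in B$, from the lists of all epochs $\ell'\le\ell$ with $k_{\ell'-1}\ge\sqrt k$. Apply the estimator of Lemma A.7 at the smallest of their levels.
>
> If $B$ is not observable or a required item is missing, output $0$.

Broadcasts are relayed along the spanning tree. They are cut into *words*, of one bit for a sign in (4) and of $q_\ell^2$ bits for a label. The order of the words and their speakers are fixed in advance. A speaker issues a word once it holds all earlier words of the epoch. Sensors forward words away from the speaker, in order.

On each link, successive activations are paired. The first carries a flag saying whether a word follows, and the second carries the word. Unused bits are zero. The words of epoch $\ell$ are sent during epoch $\ell+1$, and the exchange is cut off at time $k_{\ell+1}$.

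## IV. Privacy analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $m_k=o(k)$. In either mode, Algorithm 1 is $m$-perfectly private on the family of all laws $P$.

*Proof.* Consider the words that would be broadcast if no exchange were cut off. They do not depend on the graphs, and $S$ is a fixed function of these words and the graph sequence. It therefore suffices to verify Definition 2 for these words. Fix $P$ and an $m$-sparse set $A$. At most $\mu_\ell$ instants of $A$ lie in epoch $\ell$.

*Step 1: the labels.* Fix an epoch. Given $(X_j,\lambda_{<j})$, the label $\lambda_j$ is independent of $X$, and the reference posterior of $X_j$ given $\lambda_{\le j}$ is $\pi_{\lambda_j}$. By (6), every test $E$ satisfies
$$\mathbb P_0(E\mid\lambda_{\le j})=\sum_x\pi_{\lambda_j}(x)\phi_E(x)=\mathbb P_0(E\mid\lambda_{<j}).$$
So $\Lambda=(\lambda_1,\dots,\lambda_N)$ is independent of each test under $\mathbb P_0$.

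The rows of $X$ are i.i.d. under $P$. Hence the likelihood ratio of $X$ with respect to $\mathbb P_0$ is a function $\varrho(\tau)$ of its type. The labels are drawn by the same rules in both experiments. If $A'$ is the set of the epoch's data instants in $A$, then
$$
\begin{aligned}
\mathbb P(X[A']=\xi,\Lambda=\lambda)&=\sum_\tau\varrho(\tau)\,\mathbb P_0(\operatorname{type}(X)=\tau,X[A']=\xi)\,\mathbb P_0(\Lambda=\lambda)\\
&=\mathbb P(X[A']=\xi)\,\mathbb P_0(\Lambda=\lambda).
\end{aligned}
$$
Thus $\Lambda$ is independent of $X[A']$, and its law does not depend on $P$. Given $X[A']$, the unquantized observations $y[A']$ are independent of $(X,\Lambda)$. So $\Lambda$ is also independent of $y[A']$.

Different epochs use disjoint instants and independent randomness. Therefore the collection of all labels is independent of $y[A]$ and has a law that does not depend on $P$.

*Step 2: the channel signs.* Fix one use of a probe, and call one of its groups *touched* if it meets $A$. At most $\mu_\ell$ groups are touched. Let $\mathcal F$ be generated by all observations and all private randomness, except for the pads of this use and the observations and dithers of its untouched groups.

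The messages $w_j$ are $\mathcal F$-measurable, whether or not earlier decoding was correct. So are $y[A]$, all labels, and the outputs of all earlier uses.

Given $\mathcal F$, property (C1) makes the touched coordinates of the vectors $\Psi_jr_j$ jointly uniform. Hence the signs (4) at touched groups are jointly uniform. Given $\mathcal F$ and the pads, the signs $b_{j,v}$, $j\in T'$, at untouched groups are jointly uniform by Lemma A.1. Hence so are the remaining signs (4). The whole output of this use is therefore uniform and independent of $\mathcal F$.

By induction over the uses, all channel signs are i.i.d. fair and independent of the labels and $y[A]$ together. With Step 1, this proves the theorem. ∎

**Remark 2.** The leakage is exactly zero because the labels never depend on anything decoded, and the channel output is uniform for every message. A decoding error can spoil an estimate, but it cannot change the law of the transcript.

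## V. Convergence analysis

Although the transcript reveals nothing about $P$, each sensor can read from it the tags of its whole class.

**Theorem 2.** Under the conditions of Theorem 1, for every $P$, almost surely the following holds for all large $\ell$. The table of each sensor $i$ for epoch $\ell$ contains exactly the tags of the sensors in $B_i(P)$, and all of them are correct.

*Proof.* By Lemma A.5, large epochs are not idle, $q_\ell\to\infty$, and $L_{\ell+1}\ge L_\ell\ge\ell/3$. Epoch $\ell$ has at most $(N+1)L_\ell/q_\ell+N=o(L_\ell)$ words. By Lemma A.6, for large $\ell$ its exchange is cut off with probability at most $e^{-c_0L_\ell}$.

The epoch has at most $N\ell$ uses. By Lemma A.3, the probability that one of them violates the conclusion of that lemma is at most $N\ell e^{-\sqrt{L_\ell}}$. Both bounds are summable. By the Borel–Cantelli lemma, almost surely neither failure occurs for large $\ell$.

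In such an epoch no wrong message is accepted. A probe whose set $T$ meets two classes has $\beta=0$, so nothing is accepted through it. Hence every table contains only correct tags from its own class.

Call $T$ *linked* if (3) is nonzero for some $f$. For each linked $T$ and each $i\in T$, fix one probe $(T,i,f)$ with $\beta\ne0$. These probes are finite in number. For large $\ell$, they are all among the first $q_\ell$ probes and satisfy $|\beta|\ge3/q_\ell$. In each round, every member of a linked set then receives the tables of all its other members. By Lemma A.1, the linked sets connect each class, so $N-1$ rounds deliver all of its tags. ∎

**Theorem 3.** Suppose Assumptions 1–3 hold, $m_k=o(k)$, and $B=B_i(P)$ is observable. In mean mode, with 1 bit per link and time step,
$$\hat\theta_{i,k}-\theta=O\Big(\sqrt{\tfrac{\ln\ln k}{k}}\Big)\ \text{ a.s.},\qquad \sqrt k\,(\hat\theta_{i,k}-\theta^{\rm c}_k)\to0\ \text{ in probability}.$$
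Here $\theta^{\rm c}_k$ is the centralized estimate given by (8) with $k^{-1}\sum_{t\le k}y_{B,t}$ in place of $\bar y_B$. In particular, if $y_{B,k}$ is Gaussian with known covariance $\Sigma_B>0$ and $W_B=\Sigma_B^{-1}$, then the Cramér–Rao bound is attained:
$$\sqrt k\,(\hat\theta_{i,k}-\theta)\Rightarrow\mathcal N\big(0,(\bar H_B^\top\Sigma_B^{-1}\bar H_B)^{-1}\big).$$

*Proof.* By Theorem 2 and the strong law, almost surely the tags are eventually correct and unclipped. Then $\bar y_B$ is within $O(1/k)$ of the mean over the first $\nu_k$ data instants. The data instants are deterministic, and $\nu_k/k\to1$ by Lemma A.5. The law of the iterated logarithm gives the first claim.

The difference between this mean and the mean over all $k$ instants has second moment $(\nu_k^{-1}-k^{-1})\operatorname{tr}\operatorname{Cov}(y_{B,1})=o(1/k)$. This gives the second claim, and the central limit theorem gives the last. ∎

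**Theorem 4.** Suppose Assumptions 1, 2 and 4 hold, $m_k=o(k)$, and $B=B_i(P_\theta)$ is observable. In list mode, with any nondecreasing $\psi_k\to\infty$, the estimate $\hat\theta_{i,k}$ converges to $\theta$ almost surely, and
$$
\sqrt k\,(\hat\theta_{i,k}-\theta)=\mathcal I_B(\theta)^{-1}\frac1{\sqrt k}\sum_{t=1}^kg_{\theta,B}(y_{B,t})+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N\big(0,\mathcal I_B(\theta)^{-1}\big).\tag{9}
$$

*Proof.* Let $\mathcal D_k$ be the set of data instants of the epochs used at time $k$, and let $\bar q_k$ be the smallest of their levels. Both are deterministic. By Lemma A.5, $|\mathcal D_k|/k\to1$ and $\bar q_k\to\infty$.

The index of the first epoch used tends to infinity. By Theorem 2, almost surely for all large $k$, sensor $i$ holds the true level-$\bar q_k$ quantizations of $y_{B,t}$ for all $t\in\mathcal D_k$. Its estimate then coincides with that of Lemma A.7, which has the stated properties. ∎

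**Remark 3.** If the network cannot be split into two independent groups, then $B_i=\mathcal V$. Every sensor then has the asymptotic covariance of an efficient centralized estimator with no privacy or communication constraint. The strength of the dependence affects how long the hidden channel takes to become reliable, but it causes no loss of efficiency in the limit.

**Remark 4.** Sensors in one class learn each other's running means in mean mode, and each other's quantized data in list mode. They must therefore trust one another with this information.

## VI. Trade-off between privacy and convergence rate

This section shows that Theorems 1 and 4 cannot be improved in two respects. No Fisher information can be gained from outside a dependence class, and $m_k$ cannot in general be linear. Both results hold for all algorithms and all data rates.

Recall that an estimator is *regular* at an interior point $\theta$ if the law of $\sqrt k(\hat\theta_k-\theta-v/\sqrt k)$ under $P_{\theta+v/\sqrt k}$ has a limit that does not depend on $v$. By Le Cam's third lemma [18], an estimator satisfying (9) is regular.

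**Theorem 5.** Suppose Assumptions 1, 2 and 4 hold, $\theta$ is an interior point of $\Theta$, and $B=B_i(P_\theta)$. Consider any algorithm for which, under $P_\theta$, the transcript is independent of $y_t$ for each $t$. Let
$$V_k=(S_k,\ \omega_B,\ y_{B,1},\dots,y_{B,k}).$$

- a) The Fisher information of $V_k$ about $\theta$ is exactly $k\,\mathcal I_B(\theta)$.
- b) If an estimator based on $V_k$ is regular at $\theta$, then $\mathcal I_B(\theta)>0$. The covariance of its limit law, if finite, is at least $\mathcal I_B(\theta)^{-1}$.
- c) Suppose that for every parameter in $\Theta$, the transcript is independent of each $y_t$, and $y_{B,t}$ is independent of $y_{B^c,t}$. Then two parameters giving the same law of $y_{B,t}$ give the same law of $V_k$.

*Proof.* a) Fix a transcript $s$ of positive probability. The event $\{S_k=s\}$ is the intersection of three events. One concerns the graphs. One, denoted $E_B$, says that the sensors in $B$ send the bits prescribed by $s$ after the histories prescribed by $s$. It depends only on their own observations and randomness. The third is the corresponding event $E_{B^c}$.

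The three underlying families of variables are independent, so they remain independent given $S_k=s$. Since $y_{B^c,t}$ is independent of $S_k$, it is independent of all of $V_k$. Hence, for $t\le k$,
$$
\mathbb E_\theta[g_\theta(y_t)\mid V_k]=g_{\theta,B}(y_{B,t}).\tag{10}
$$
A statistic of a model that is differentiable in quadratic mean is again so, and its score is the conditional expectation of the full score [19]. The score of $V_k$ is therefore $\sum_{t\le k}g_{\theta,B}(y_{B,t})$, which proves a).

b) Put $Z_k=\sqrt k(\hat\theta_k-\theta)$, $\Delta_k=k^{-1/2}\sum_{t\le k}g_\theta(y_t)$ and $\Delta^B_k=\mathbb E_\theta[\Delta_k\mid V_k]$. Along a subsequence, they converge jointly in law to $(Z,\Delta,\Delta^B)$. By (10), $\Delta^B\sim\mathcal N(0,\mathcal I_B)$.

Let $\phi$ be bounded and smooth, with bounded gradient. Since $\Delta_k$ is bounded in $L^2$, the identity $\mathbb E\phi(Z_k)\Delta_k=\mathbb E\phi(Z_k)\Delta_k^B$ passes to the limit. Regularity, local asymptotic normality and Le Cam's third lemma [18, Theorems 7.2 and 6.6] give
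$$\mathbb E\big[\phi(Z)\exp(v^\top\Delta-\tfrac12v^\top\mathcal I_{\mathcal V}v)\big]=\mathbb E\phi(Z+v).$$
Differentiating at $v=0$ yields $\mathbb E\phi(Z)\Delta^B=\mathbb E\nabla\phi(Z)$.

Take $\phi(z)=a\arctan(u^\top z/a)$ with $u\neq0$ and $a>0$. Then $\mathbb E[\phi(Z)\,u^\top\Delta^B]>0$, so $\mathcal I_B>0$. If $Z$ has finite covariance, letting $a\to\infty$ gives $\mathbb E[(u^\top Z)\Delta^B]=u$. Hence $u^\top Z$ has covariance $u^\top\mathcal I_B^{-1}u$ with $u^\top\mathcal I_B^{-1}\Delta^B$, whose variance is the same number. The Cauchy–Schwarz inequality gives $\operatorname{Var}(u^\top Z)\ge u^\top\mathcal I_B^{-1}u$.

c) The transcripts of positive probability are the same for all parameters. For each of them, the argument in a) shows that $y_{B^c,t}$ is independent of $E_{B^c}$. Thus
$$\nabla_\theta\mathbb P_\theta(E_{B^c})=\sum_{t\le k}\mathbb E_\theta\big[g_{\theta,B^c}(y_{B^c,t})\,\mathbf 1_{E_{B^c}}\big]=0$$
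on the convex set $\Theta$. So $\mathbb P_\theta(E_{B^c})$ is constant. The conditional law of $S_k$ given the observations and randomness of $B$ therefore does not depend on the parameter. ∎

**Theorem 6.** For every $\alpha\in(0,1]$ there is a two-sensor model satisfying Assumptions 2–4, with a single dependence class that is observable, for which the following holds. If $m_k\ge\alpha k$ for all $k$, then under no $m$-perfectly private algorithm is sensor 1 consistent at two distinct parameters.

*Proof.* Let $\rho=\alpha/16$, $\Theta=[-\frac12,\frac12]$ and
$$P_\theta(a,b)=\tfrac14(1+\rho ab+\theta b),\qquad a,b\in\{-1,1\}.$$
The two observations have means $0$ and $\theta$ and covariance $\rho\ne0$, so the model has the stated properties.

Write $P_\theta=\rho Q+(1-\rho)M_\theta$. Here $Q$ is uniform on $\{a=b\}$, and $M_\theta$ is the product of a fair sign and a sign with mean $\theta/(1-\rho)$. Since $P_\theta\ge\frac18$ on $\{a=b\}$, we have $Q\le4P_\theta$.

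Let $A'$ contain each instant with probability $4\rho$, independently of everything else. Keep each $t\in A'$ with probability $Q(y_t)/(4P_\theta(y_t))$, and call the resulting set $A$. Then each instant lies in $A$ with probability $\rho$. Given $A$, the observations are independent, with law $Q$ on $A$ and law $M_\theta$ elsewhere. In particular, the law of $Z=(A,y[A])$ does not depend on $\theta$.

By the maximal inequality for averages of nonnegative i.i.d. variables,
$$\mathbb P(A'\text{ is not }m\text{-sparse})\le\mathbb P\Big(\sup_k\frac{|A'\cap[1,k]|}k>\alpha\Big)\le\frac{4\rho}\alpha=\frac14 .$$
Given a sparse $A'$, the variable $Z$ is a randomized function of $y[A']$, so it is independent of $S$. Hence the law of $(S,Z)$ is within $\frac14$ in total variation of the product of its marginals. That product does not depend on $\theta$. So the laws of $(S,Z)$ under any two parameters are within $\frac12$ of each other.

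Given $Z$, the two sensors' data are independent, and the law of sensor 1's data does not depend on $\theta$. By the factorization of $\{S_k=s\}$ used in Theorem 5, the law of sensor 1's data and randomness given $(S_k,Z)$ does not depend on $\theta$ either. Therefore the laws of $\hat\theta_{1,k}$ under two parameters are within $\frac12$ in total variation for every $k$. This rules out consistency at both. ∎

**Remark 5.** For an observable class, Theorems 1, 4 and 5 identify $\mathcal I_{B_i}(\theta)^{-1}$ as the optimal asymptotic covariance of regular estimators under perfect privacy. The optimum is the same for $m_k\equiv1$ as for every $m_k=o(k)$. The only information lost to privacy is the information held outside the sensor's class.

## VII. Examples

### A. Two sensors with correlated Gaussian noise

Let $y_{1,k}=e_{1,k}$ and $y_{2,k}=\theta+e_{2,k}$, where the noises are jointly Gaussian with zero means, unit variances and known correlation $\rho\in(-1,1)$. Sensor 1 has no information about $\theta$ on its own.

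If $\rho=0$, Theorem 5 c) shows that sensor 1 learns nothing under a perfectly private algorithm. For every $\rho\ne0$, Theorems 1 and 3 give zero leakage, 1-bit messages, and
$$\sqrt k\,(\hat\theta_{1,k}-\theta)\Rightarrow\mathcal N(0,1-\rho^2).$$

For $m_k\equiv1$, a simpler channel shows the mechanism. The signs $b_j=\operatorname{sgn}(y_{j,2t-1}-y_{j,2t})$ are fair, and $\mathbb Eb_1b_2=\frac2\pi\arcsin\rho$. To convey a sign $w$, sensor 2 draws a fair sign $r$. It sends $rb_2$ for $R$ pairs of instants, and $wrb_2$ for $R$ further pairs. Sensor 1 multiplies each received sign by its own $b_1$, takes the majority in each half, and multiplies the two majorities. By Hoeffding's inequality, it recovers $w$ except with probability at most $2\exp(-2R\arcsin^2(\rho)/\pi^2)$.

### B. Pairwise independent noise

Let $y_{j,k}=\bar H_j\theta+e_{j,k}$ for $j=1,2,3$, with $\sum_j\bar H_j^\top\bar H_j$ invertible. Let the noise have density
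$$(2\pi)^{-3/2}e^{-\|e\|^2/2}\big(1+\rho\operatorname{sgn}(e_1e_2e_3)\big),\qquad 0<\rho<1 .$$
The noises are standard Gaussian, and any two of them are independent. The three sensors nevertheless form one class. Each of them asymptotically matches centralized least squares with 1-bit messages and zero leakage, without knowing $\rho$ or the form of the dependence.

## VIII. Conclusion

For observations that are i.i.d. in time, dependence between sensors removes the asymptotic trade-off between accuracy and privacy against an eavesdropper. The transcript can be made exactly independent of every set of instants within a prescribed sublinear bound, with a law that does not depend on the parameter. Each sensor in an observable class still attains the Cramér–Rao bound of that class, and no perfectly private algorithm does better.

Three problems remain open: constructing the lists in polynomial time, allowing dependence in time, and protecting the members of a class from one another.

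## Appendix: Lemmas

**Lemma A.1.** Under Assumption 2, the signs $b_j$, $j\in T'$, in (2) are independent and fair, and (3) holds. The dependence classes are the connected components of the hypergraph whose edges are the linked sets.

*Proof.* Cumulants are multilinear and additive over independent random vectors. They vanish when the variables split into two independent nonempty groups. A mixed moment is the sum, over all partitions of the variables, of the products of the cumulants of the blocks.

For nonempty $J\subseteq T$, the first two facts give
$$\kappa(x_j:j\in J)=|U|^{-|J|}\,\kappa\big(f_j(y_{j,1}):j\in J\big)\sum_{u\in U}\prod_{j\in J}\chi_j(u).$$
The last sum is $|U|$ if $J=T$, and zero otherwise. The dithers are independent and $\mathbb E[b_j\mid x_j]=x_j$, so $\mathbb E\prod_Jb_j=\mathbb E\prod_Jx_j$. By the moment formula, this vanishes for every nonempty $J\ne T$ and equals (3) for $J=T$. Signs all of whose nonempty products have mean zero are independent and fair.

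A linked set lies within one class, so every component does too. Conversely, expand $\mathbb E\prod_{j\in\mathcal V}f_j(y_{j,1})$ by the moment formula. Only partitions whose blocks lie within components contribute, so the expectation factors over the components. The joint distribution function thus factors at rational points, and hence everywhere. The components are therefore mutually independent, and they equal the classes. ∎

**Lemma A.2.** If $R\le L$ in (1), matrices satisfying (C1) and (C2) exist.

*Proof.* Choose all entries independently and uniformly. A given nonempty set of rows of $\Psi_j$ sums to zero with probability $2^{-h}$. So (C1) fails with probability at most
$$N\tbinom{R}{\le\mu}2^{-h}\le N2^{h_0-h}\le N2^{-N}\le\tfrac12.$$
For each nonzero tuple, the vector $c$ in (C2) is uniform. By Hoeffding's inequality, (C2) fails with probability at most
$$
2^{2Nh}\cdot2e^{-R/(2q^2)}=2(4e^{-4})^{Nh}\le e^{-h}<\tfrac12.\tag{11}
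$$
The two failure probabilities sum to less than one. ∎

**Lemma A.3.** In any use of a probe, the following holds with probability at least $1-e^{-h}$. No wrong candidate is accepted. The true candidate is accepted if $|\beta|\ge3/q$, and is not accepted if $\beta=0$.

*Proof.* Condition on the messages and pads, which are independent of the fresh groups and dithers. Let $c$ be the true codeword. Then (5) reads
$$\Gamma=R^{-1}\sum_v(-1)^{(c+c')_v}\prod_{j\in T}b_{j,v},$$
where the products are i.i.d. signs with mean $\beta$. The mean of $\Gamma$ is $\beta$ for the true candidate. By (C2), it has absolute value at most $1/q$ for every other candidate. By Hoeffding's inequality and (11), with probability at least $1-e^{-h}$ every $\Gamma$ differs from its mean by less than $1/q$. The claims follow. ∎

**Lemma A.4.** Let $\pi$ be a probability vector with support of size $M$, and let $\phi$ map this support to $\mathbb R^D$. Then $\pi$ is a convex combination of at most $M$ probability vectors, each supported on at most $D+1$ points of $\operatorname{supp}\pi$ and each giving $\phi$ the same mean as $\pi$.

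*Proof.* The probability vectors on $\operatorname{supp}\pi$ with this mean form a polytope of dimension at most $M-1$. It is defined by nonnegativity and $D+1$ linear equations, so each vertex has at most $D+1$ nonzero entries. Apply Carathéodory's theorem to $\pi$. ∎

**Lemma A.5.** If $m_k=o(k)$, then $L_\ell$ is nondecreasing, $L_\ell\ge\ell/3$, $k_\ell/k_{\ell-1}\to1$ and $q_\ell\to\infty$. Only finitely many epochs are idle, and the data instants have density one.

*Proof.* Monotonicity is clear from (7). Since $L_\ell\ge\sqrt{k_{\ell-1}}$, we have $\sqrt{k_\ell}-\sqrt{k_{\ell-1}}\ge\sqrt2-1>\frac13$, which gives $L_\ell\ge\ell/3$.

From $m_k=o(k)$ we get $L_\ell=o(k_{\ell-1})$. Hence eventually $\mu_\ell\le m_{2k_{\ell-1}}=o(L_\ell)$. For fixed $q$, the bound $\binom L{\le\mu}\le(eL/\mu)^\mu$ then gives $\log_2D=o(L_\ell)$ and $L'=o(L_\ell)$. So every fixed $q\ge2$ is eventually admissible, and $q_\ell\to\infty$.

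A mean-mode tag needs $O(\ln k_\ell)=o(\sqrt{L_\ell})$ bits, so it eventually fits. Finally, the channel instants form a fraction at most $1/q_\ell$ of epoch $\ell$. ∎

**Lemma A.6.** Under Assumption 1, there is $c_0>0$ such that, for all large $L$, any schedule of at most $c_0L$ words reaches every sensor within $L$ steps with probability at least $1-e^{-c_0L}$.

*Proof.* Call a time interval a *sweep* if every tree edge is active in it at least once. Suppose all sensors hold the first $v$ words. The next word crosses an edge within three activations, so it reaches everyone within $3N$ disjoint sweeps.

By irreducibility, there is $M_0$ such that any window of $M_0$ steps is a sweep with probability at least $\frac12$, given the past. By comparison with a binomial variable, $L$ steps contain at least $L/(4M_0)$ disjoint sweeps, except with probability exponentially small in $L$. Take $c_0\le1/(12NM_0)$ small enough. ∎

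The last lemma adapts Le Cam's one-step method [18] to a slowly refining quantizer.

**Lemma A.7.** Under Assumptions 2 and 4, let $B$ be observable. There is an estimator based on quantized samples of $y_{B,t}$ with the following property. Let $\mathcal D_k\subseteq[1,k]$ and $\bar q_k$ be deterministic, with $|\mathcal D_k|/k\to1$ and $\bar q_k\to\infty$. Applied to the level-$\bar q_k$ quantizations at the instants $\mathcal D_k$, the estimator converges almost surely to $\theta$ and satisfies (9), for every $\theta\in\Theta$.

*Proof.* Let $\pi_q(\theta)$ be the vector of probabilities of the level-$q$ cells of $y_{B,t}$, with null cells removed. It is positive and continuously differentiable. Let $g_q$ and $\mathcal J_q$ be the score and information of this quantized model. The partitions are nested and generate the Borel sets, and $g_q$ is the conditional mean of $g_{\theta,B}$ given the cell. By martingale convergence, $g_q\to g_{\theta,B}$ in $L^2(P_\theta)$ and $\mathcal J_q\uparrow\mathcal I_B$.

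*Preliminary estimate.* The open sets $\{\mathcal J_q>0\}$ increase and cover $\Theta$, so one of them contains $\Theta$. At that level the Jacobian $\dot\pi_q$ is injective throughout $\Theta$. By compactness and convexity, there is $c>0$ such that
$$
\|\pi_q(\theta)-\pi_q(\theta')\|_1\ge c\|\theta-\theta'\|\tag{12}
$$
for all pairs closer than some fixed distance. The remaining pairs form a compact set covered by the increasing open sets $\{\pi_q(\theta)\ne\pi_q(\theta')\}$. The left side of (12) increases with $q$. So, with a smaller $c$, (12) holds for all pairs at some level $q_0$ with $\mathcal J_{q_0}>0$ on $\Theta$.

Let $\hat\pi_q$ be the cell frequencies in $\nu$ samples. Let $\bar\theta$ be a measurable minimizer of $\|\hat\pi_{q_0}-\pi_{q_0}(\cdot)\|_1$ over $\Theta$. Then
$$
\|\bar\theta-\theta\|\le\tfrac2c\|\hat\pi_{q_0}-\pi_{q_0}(\theta)\|_1.\tag{13}
$$

*One-step correction.* For $q\ge q_0$, set $K_q=\mathcal J_q^{-1}\dot\pi_q^\top\operatorname{diag}(\pi_q)^{-1}$. This matrix is continuous in $\theta$ and satisfies $K_q\dot\pi_q=I_n$. Define
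$$\theta^{(q)}=\bar\theta+K_q(\bar\theta)\big(\hat\pi_q-\pi_q(\bar\theta)\big).$$
Then $\theta^{(q)}-\theta=K_q(\theta)(\hat\pi_q-\pi_q(\theta))+\varepsilon_{q,\nu}$, where
$$
\varepsilon_{q,\nu}=\big(K_q(\bar\theta)-K_q(\theta)\big)\big(\hat\pi_q-\pi_q(\theta)\big)+K_q(\bar\theta)\big[\pi_q(\theta)-\pi_q(\bar\theta)-\dot\pi_q(\bar\theta)(\theta-\bar\theta)\big].
$$
For fixed $q$, both $\hat\pi_q-\pi_q(\theta)$ and $\bar\theta-\theta$ are $O_{\mathbb P}(\nu^{-1/2})$ uniformly in $\theta$. Uniform continuity of $K_q$ and $\dot\pi_q$ therefore gives
$$\delta(q,\nu):=\sup_{\theta\in\Theta}\mathbb E_\theta\min\{1,\sqrt\nu\,\|\varepsilon_{q,\nu}\|\}\to0\qquad(\nu\to\infty).$$
Choose $q^*(\nu)\to\infty$ so slowly that $\max_{q_0\le q\le q^*(\nu)}\delta(q,\nu)\to0$.

*The estimator.* Put $\nu=|\mathcal D_k|$ and $q=\min\{\bar q_k,q^*(\nu)\}$. Output $0$ if $q<q_0$. Otherwise output $\theta^{(q)}$ if $\|\theta^{(q)}-\bar\theta\|\le\nu^{-1/4}$, and $\bar\theta$ if not.

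Almost sure convergence follows from (13), Hoeffding's inequality and the Borel–Cantelli lemma. Moreover,
$$\sqrt\nu\,(\theta^{(q)}-\theta)=\nu^{-1/2}\sum_{t\in\mathcal D_k}\mathcal J_q^{-1}g_q(y_{B,t})+o_{\mathbb P}(1).$$
The summands are centered, and $\mathcal J_q^{-1}g_q\to\mathcal I_B^{-1}g_{\theta,B}$ in $L^2$. Since also $\nu/k\to1$, the normalized sum differs from the one in (9) by $o(1)$ in $L^2$. In particular, the output is $\theta^{(q)}$ with probability tending to one, and (9) follows. ∎
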